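\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}~~}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CCC}{\mathfrak C}
\newcommand{\GGG}{\mathfrak G}
\newcommand{\LLL}{\mathfrak L}
\newcommand{\TTT}{\mathfrak T}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\ra}{\rightarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{{#1}\ \big|\ {#2}\big\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{The Shape of the Dual of\\ $k$-Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Min-Max-Theorem of Huber and Kolmogorov expresses the minimum of a $k$-submodular function $f$ as a maximum over a set $U(f)$ of unified vectors. For $k\geq 3$ this set need not be convex. We ask how far from convex it can be.

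We determine its homotopy type for every $f$ and every $k$. For $k=3$ the types that occur are exactly those of the real moment-angle complexes, which include surfaces of large genus and spaces with arbitrary torsion. The classification extends to all convex functions on a product of stars, and the Min-Max-Theorem is its non-emptiness statement. We also prove that two points in the same component of $U(f)$ are joined inside $U(f)$ by a path at most twice as long as their $L^1$-distance. The factor two is optimal.
\end{abstract}

\section{Introduction}

Much of the theory of submodular functions rests on a convex dual object. Edmonds \cite{Edmonds} showed that minimizing a submodular function is dual to a norm problem over the submodular polyhedron. The same holds for bisubmodular functions \cite{CunGreen,FujiMinMax}. In both cases the standard combinatorial algorithms keep their dual solution as a convex combination of vertices.

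\myparagraph{$k$-submodular functions}are defined on a product of stars with $k$ leaves, and the two classes above are the cases $k=1$ and $k=2$. Huber and Kolmogorov \cite{HK} proved that every $k$-submodular $f$ with $f(\0)=0$ satisfies
\begin{equation}\label{eq:HK}
\min_T f(T)=\max_{x\in U(f)}-\|x\|.
\end{equation}
Here $U(f)$ is the set of \emph{unified} vectors in their $k$-submodular polyhedron $P(f)$, a notion inspired by Kuivinen \cite{Kuivinen}. Each coordinate of such a vector has a magnitude and, in place of a sign, one of $k$ colours. Fujishige and Tanigawa \cite{FT} generalized the duality, related it to the theorem of Edmonds and described the extreme points of $P(f)$. It is observed in \cite{HK} that $U(f)$ need not be convex for $k\geq3$. We know of no further study of its shape.

\myparagraph{This work: how far from convex is $U(f)$?}
The set $U(f)$ is a union of $k^n$ possibly empty polytopes, one for each choice of colours. We describe how they fit together, both topologically and metrically. {\bf Our results} are the following.

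First, the homotopy type of $U(f)$ depends only on $k$ and on the simplicial complex of those sets of variables on which $f$ is non-negative. It is the type of an explicit subcomplex of a grid, and every simplicial complex occurs (Theorem~\ref{thm:main}). We deduce this from a theorem on arbitrary convex functions of coloured variables (Theorem~\ref{thm:convex}), which contains \eqref{eq:HK}. Replacing non-emptiness by higher connectivity gives a Min-Max-Theorem for minimization under a bound on the support (Corollary~\ref{cor:minmax}).

Second, the holes of $U(f)$ never force a detour by a factor of more than two, whatever $n$, $k$ and $f$ are (Theorem~\ref{thm:paths}). For integer data the short paths consist of elementary exchange steps. This result needs $k$-submodularity and fails for general convex functions.

Section~\ref{sec:homotopy} treats the topology and Section~\ref{sec:paths} the paths. In Section~\ref{sec:multi} we compute the homology for functions arising from multimatroids, and Section~\ref{sec:disc} contains concluding remarks.

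\myparagraph{Related work: convexity in spaces of non-positive curvature.}
Hirai \cite{Hirai} developed a Legendre--Fenchel conjugate for convex functions on Hadamard spaces, together with an analogue of the base polyhedron. He notes that the conjugate need not be convex, and proves for symmetric spaces that it is convex on each Weyl chamber. In his language, Theorem~\ref{thm:convex} determines the homotopy types of all sublevel sets of the conjugate of a finite convex function on a product of stars.

The unit sphere of such a product is a spherical building. Schulz \cite{Schulz} showed that removing one proper open convex set from a spherical building leaves the homotopy type of a wedge of spheres. The set $U(f)$ is the complement of a union of many convex sets, and its topology turns out to be much richer.

\myparagraph{Related work: polyhedral products, shifting and exchange.}
The spaces in our classification are polyhedral products, which are well studied in toric topology \cite{BBCG,BP,DJ}. Their homology is known, and our contribution is to identify $U(f)$ with them.

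The proof uses the way a convex set meets orthants. For two colours this is the subject of Lawrence's lopsided sets \cite{Lawrence}, see also \cite{BCDK}. Chepoi and Maat \cite{CM} study such sets over larger alphabets, including their behaviour under the classical shifting operation. We apply a form of shifting to a different complex, which is usually not contractible, and show that it preserves the homotopy type.

Section~\ref{sec:paths} uses minimal tight labelings as in \cite{HK}. For $k=2$ its exchange argument reduces to the two-step property of integral bisubmodular polyhedra, due to Bouchet and Cunningham \cite{BC}.

\section{Definitions and Notations}\label{sec:not}

Throughout, $k\geq2$ and $[n]:=\{1,\dots,n\}$. Let $\LLL$ be a set of $k$ \emph{colours} and let $\TTT:=\LLL\cup\{\oo\}$, ordered so that $\oo$ is least and the colours are incomparable. For comparable $t,t'$ let $t\sqcap t'$ be their minimum and $t\sqcup t'$ their maximum. For distinct colours both operations give $\oo$. The order and the operations act componentwise on \emph{labelings} $T\in\TTT^n$. We put $\supp T:=\{i\mid T_i\neq\oo\}$ and write $\0$ for the labeling with empty support. A function $f:\TTT^n\ra\RR$ is \emph{$k$-submodular} if
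$$f(T\sqcap T')+f(T\sqcup T')\leq f(T)+f(T')\qquad\mbox{for all }T,T'\in\TTT^n.$$

The \emph{coloured line} $\CCC$ consists of $k$ rays $\{t\ell\mid t\geq0\}$, $\ell\in\LLL$, glued at $0$. We put $|t\ell|:=t$ and
$$\ip{s\ell}{tp}:=\begin{cases}st&\mbox{if }\ell=p,\\-st&\mbox{if }\ell\neq p,\end{cases}\qquad
d(s\ell,tp):=\begin{cases}|s-t|&\mbox{if }\ell=p,\\ s+t&\mbox{if }\ell\neq p.\end{cases}$$
On $\CCC^n$ we define $\ip{x}{z}$ and $d(x,z)$ by summing over the coordinates. Further, $|x|:=(|x_i|)_{i=1}^n$ and $\|x\|:=\sum_i|x_i|$. Identifying $\oo$ with $0$ and $\ell$ with $1\ell$ makes $\TTT^n$ a subset of $\CCC^n$. Two points \emph{conflict at $i$} if their $i$-th coordinates are non-zero and have different colours. They are \emph{compatible} if they conflict nowhere. The object of this paper is
$$U(f):=\menge{x\in\CCC^n}{\ip{x}{T}\leq f(T)\mbox{ for all }T\in\TTT^n}.$$
The map $x\mapsto(\ip{x_i}{\ell})_{i,\ell}$ embeds $\CCC^n$ in $\RR^{n\times\LLL}$. Its image is the set of unified vectors, and it carries our $U(f)$ to the set of that name in \cite[Section~4]{HK}.

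For $T\in\TTT^n$ the \emph{orthant} $O_T$ consists of the points $x$ with $x_i$ on the ray of colour $T_i$ for $i\in\supp T$, and $x_i=0$ otherwise. Thus $O_T\cap O_{T'}=O_{T\sqcap T'}$. For $X\subseteq\CCC^n$ we call $X_T:=X\cap O_T$ a \emph{piece} of $X$. The embedding and the functions $\ip{\cdot}{z}$ are linear on each orthant. If $L\in\LLL^n$ and $x\in U(f)_L$, then $\|x\|=\ip{x}{L}\leq f(L)$. So the pieces of $U(f)$ are polytopes.

Choosing two colours in each coordinate gives a copy of $\RR^n$ in $\CCC^n$, which we call a \emph{flat}. Any two points lie in a common flat. A function on $\CCC^n$ is \emph{convex} (\emph{concave}) if it is so on every flat. On a line made of two rays, the function $u\mapsto\ip{\ell}{u}$ is one of $u$, $-u$ and $-|u|$. Hence $\ip{x}{\cdot}$ is concave for every $x$.

For $z\in\CCC^n$ and $\theta\geq0$ let $z^\theta\in\TTT^n$ have the colour of $z_i$ where $|z_i|>\theta$, and $\oo$ elsewhere. Then $\ip{x}{z}=\int_0^\infty\ip{x}{z^\theta}\,d\theta$. If $f(\0)=0$, the \emph{Lov\'asz extension} of $f$ is
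$$\hat f(z):=\int_0^\infty f(z^\theta)\,d\theta .$$
The Lov\'asz extension of a bisubmodular function is convex on $\RR^n$ \cite{Qi}. Applying this to each flat shows that $\hat f$ is convex if $f$ is $k$-submodular.

A \emph{simplicial complex} on $[n]$ is a family $\Delta$ of subsets of $[n]$ that is closed under taking subsets. It need not contain all singletons, and it is \emph{void} if it does not even contain $\emptyset$. Its restriction to $I\subseteq[n]$ is denoted by $\Delta|_I$. We define
$$Z_k(\Delta):=\menge{y\in[0,k-2]^n}{\{i\mid y_i\notin\ZZ\}\in\Delta}.$$
This is the union of those cells of the integer grid whose set of directions lies in $\Delta$. It is empty exactly if $\Delta$ is void. The space $Z_3(\Delta)$ is known as the \emph{real moment-angle complex} of $\Delta$. We write $\simeq$ for homotopy equivalence.

\section{The Homotopy Type of $U(f)$}\label{sec:homotopy}

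In this section we classify the sets $U(f)$ up to homotopy. We state the theorems first, then find out which pieces are non-empty, and finally assemble the pieces.

\subsection{The Homotopy Theorem}

For $f:\TTT^n\ra\RR$ let
$$\Delta(f):=\menge{I\subseteq[n]}{f(T)\geq0\mbox{ for all $T$ with }\supp T\subseteq I}.$$

\begin{theorem}\label{thm:main}
Let $f:\TTT^n\ra\RR$ be $k$-submodular with $f(\0)=0$.
\begin{enumerate}
\item[(a)] $U(f)\simeq Z_k(\Delta(f))$.
\item[(b)] The set $U^*(f):=\{x\in U(f)\mid-\|x\|=\min f\}$ is a strong deformation retract of $U(f)$.
\item[(c)] Every non-void simplicial complex on $[n]$ equals $\Delta(f)$ for some integer-valued function $f$ of this kind.
\end{enumerate}
\end{theorem}

Since $\emptyset\in\Delta(f)$, parts (a) and (b) show that $U^*(f)$ is non-empty. This is the non-trivial half of \eqref{eq:HK}, which our proof does not use. For $k=2$ the space $Z_k(\Delta(f))$ is a point, as it must be for a convex set. For $k=3$ the theorem says that the sets $U(f)$ have precisely the homotopy types of the real moment-angle complexes.

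We obtain (a) and (b) from a more general statement. Let $D\subseteq\RR^n_{\geq0}$ be non-empty, compact, convex and \emph{down-closed}, meaning that $0\leq w'\leq w\in D$ implies $w'\in D$. Its support function $\sigma(u):=\max_{w\in D}w\cdot u$ is convex and non-decreasing. For $u\in\RR^n$ let $u^{-I}$ arise from $u$ by setting the entries in $I$ to zero. For $h:\CCC^n\ra\RR$ define
\begin{align*}
U(h,D)&:=\menge{x\in\CCC^n}{|x|\in D\mbox{ and }\ip{x}{z}\leq h(z)\mbox{ for all }z\in\CCC^n},\\
\Delta(h,D)&:=\menge{I\subseteq[n]}{h(z)+\sigma(|z|^{-I})\geq0\mbox{ for all }z\in\CCC^n}.
\end{align*}
The latter is a simplicial complex because $\sigma$ is non-decreasing.

\begin{theorem}\label{thm:convex}
If $h:\CCC^n\ra\RR$ is convex, then $U(h,D)\simeq Z_k(\Delta(h,D))$. In particular, $U(h,D)$ is non-empty if and only if $h(z)+\sigma(|z|)\geq0$ for all $z$.
\end{theorem}

Taking for $D$ the non-negative part of a ball, the last sentence extends the duality \eqref{eq:HK} to all convex functions and all monotone norms.

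\subsection{Properties of the Pieces}

We fix $D$ and a convex function $h$, and write $X:=U(h,D)$. Its pieces are compact and convex.

It is convenient to add a symbol $*$ to the alphabet. A \emph{pattern} is an element $A\in(\TTT\cup\{*\})^n$, and $A^{i\ra t}$ arises from $A$ by replacing $A_i$ with $t$. For $z\in\CCC^n$ put
$$\delta_A(z)_i:=\begin{cases}0&\mbox{if $A_i=\oo$, or $A_i\in\LLL$ and $z_i$ lies on the ray of colour $A_i$},\\|z_i|&\mbox{otherwise,}\end{cases}$$
and
$$\Phi_A(z):=h(z)+\sigma(\delta_A(z)).$$
On a line made of two rays, each entry of $\delta_A$ is one of the functions $0$, $\max(u,0)$, $\max(-u,0)$ and $|u|$. So $\Phi_A$ is convex. We call $A$ \emph{good} if $\Phi_A\geq0$ everywhere. Note that $I\in\Delta(h,D)$ if and only if the pattern with $\oo$ on $I$ and $*$ elsewhere is good.

\begin{lem}\label{lem:piece}
For $T\in\TTT^n$, the piece $X_T$ is non-empty if and only if $T$ is good.
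\end{lem}
\begin{proof}
Let $s(z):=(\ip{T_i}{z_i})_{i=1}^n$, so that $\delta_T(z)_i=\max(-s(z)_i,0)$. For $w\in D$ let $x(w)\in O_T$ have magnitudes $w_i$ on $\supp T$. Then $|x(w)|\in D$ and $\ip{x(w)}{z}=w\cdot s(z)$.

If $x\in X_T$, then $h(z)\geq|x|\cdot s(z)\geq-\sigma(\delta_T(z))$ for all $z$, so $T$ is good.

Now let $X_T$ be empty. Then the open sets $\{w\mid h(z)<w\cdot s(z)\}$, $z\in\CCC^n$, cover $D$. Let $z^1,\dots,z^m$ give a finite subcover. By the minimax theorem there are $\lambda_1,\dots,\lambda_m\geq0$ with sum $1$ such that
$$\sum_j\lambda_jh(z^j)<w\cdot\sum_j\lambda_js(z^j)\qquad\mbox{for all }w\in D.$$
Discard the points of weight zero. Replace two of the remaining points by their weighted mean in a common flat, and give it the sum of their weights. As $h$ is convex and the entries of $s$ are concave, the inequality is preserved. Repeating this, we arrive at one point $z$ with $h(z)<w\cdot s(z)$ for all $w\in D$.

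Since $D$ is down-closed, the maximum defining $\sigma(\delta_T(z))$ is attained by some $w$ that vanishes wherever $\delta_T(z)$ does. For this $w$ we have $w\cdot s(z)=-\sigma(\delta_T(z))$. Hence $\Phi_T(z)<0$.
\end{proof}

\begin{definition}
A family $\GGG$ of patterns is \emph{balanced} if for every pattern $A$, every $i\in[n]$ and all distinct $\ell,p\in\LLL$ the following hold.
\begin{enumerate}
\item[(B1)] $A^{i\ra\oo}\in\GGG$ if and only if $A^{i\ra q}\in\GGG$ for all $q\in\LLL$.
\item[(B2)] $A^{i\ra *}\in\GGG$ if and only if $A^{i\ra\ell}\in\GGG$ or $A^{i\ra p}\in\GGG$.
\end{enumerate}
\end{definition}

By (B2), if one colour is admissible in a coordinate, then all colours but at most one are. This resembles one of Bouchet's axioms for multimatroids \cite{Bouchet}. In our setting it comes from convexity alone.

\begin{lem}\label{lem:balanced}
The family of good patterns is balanced.
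\end{lem}
\begin{proof}
Write $\Phi_t$ for $\Phi_{A^{i\ra t}}$. For every colour $q$ we have $\Phi_\oo\leq\Phi_q\leq\Phi_*$, which gives one implication of each condition. Moreover, $\Phi_q(z)=\Phi_\oo(z)$ if $z_i$ lies on the ray of colour $q$, and $\Phi_q(z)=\Phi_*(z)$ otherwise. Thus $\Phi_\oo=\min_q\Phi_q$, and (B1) follows.

For (B2) let $\Phi_\ell(z)<0$ and $\Phi_p(z')<0$. We need a point at which $\Phi_*$ is negative. One of $z$ and $z'$ will do, unless $z_i$ lies on the ray of colour $\ell$ and $z'_i$ on the ray of colour $p$. In that case $\Phi_\oo$ is negative at both points. The segment between them in a common flat contains a point $z''$ with $z''_i=0$, and convexity gives $\Phi_*(z'')=\Phi_\oo(z'')<0$.
\end{proof}

Next we replace $X$ by a cube complex. Let $S:=\{u\in\CCC\mid|u|\leq1\}$ be the star with $k$ edges, whose set of tips is $\LLL$. For $z\in S^n$ define $\tau(z)\in\TTT^n$ by $\tau(z)_i:=z_i$ if $z_i\in\LLL$, and $\tau(z)_i:=\oo$ otherwise. For a balanced family $\GGG$ let
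$$W(\GGG):=\menge{z\in S^n}{\tau(z)\in\GGG}.$$
By (B1) the set $\GGG\cap\TTT^n$ is closed upwards, so $W(\GGG)$ is a subcomplex of $S^n$.

We use the nerve theorem in two standard forms \cite{BKRR,BjornerTop}. A finite union of compact convex sets in a Euclidean space is homotopy equivalent to the nerve of these sets. The same holds for a finite polyhedral complex covered by subcomplexes all of whose non-empty intersections are contractible.

\begin{lem}\label{lem:nerve}
If $\GGG$ is the family of good patterns, then $X\simeq W(\GGG)$.
\end{lem}
\begin{proof}
Cover each of the two spaces by its pieces indexed by $\LLL^n$. The pieces indexed by $L^1,\dots,L^m$ intersect in the piece indexed by $T=L^1\sqcap\dots\sqcap L^m$. By Lemma~\ref{lem:piece}, $X_T$ is non-empty exactly if $T\in\GGG$.

If $T\in\GGG$, then the point $T$ lies in $W(\GGG)_T$. Conversely, if $z\in W(\GGG)_T$, then $\tau(z)\leq T$, so $T\in\GGG$. Along the segment from $z$ to $T$ the labeling $\tau$ does not decrease, so this segment lies in $W(\GGG)_T$. Hence the non-empty pieces of $W(\GGG)$ are contractible, and the two covers have the same nerve.
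\end{proof}

The next lemma is the core of the proof. The colour that is missing in a coordinate may depend on the other coordinates. We show that it can be made the same everywhere without changing the homotopy type.

Fix a colour $a$. Let $\pi(\oo):=\pi(a):=\oo$, and let $\pi(t):=*$ for every other symbol $t$.

\begin{lem}\label{lem:shift}
Let $\GGG$ be balanced, $i\in[n]$, and $\GGG':=\{A\mid A^{i\ra\pi(A_i)}\in\GGG\}$. Then $\GGG'$ is balanced and $W(\GGG')\simeq W(\GGG)$.
\end{lem}
\begin{proof}
In a coordinate other than $i$, the family $\GGG'$ inherits (B1) and (B2) from $\GGG$. In coordinate $i$ both conditions hold because $A^{i\ra\oo}\in\GGG$ implies $A^{i\ra*}\in\GGG$.

For the second claim assume $i=n$. For each symbol $t$ consider the subcomplex $V_t:=\{v\in S^{n-1}\mid(\tau(v),t)\in\GGG\}$. Conditions (B1) and (B2) give
\begin{equation}\label{eq:V}
V_\oo=\bigcap_{\ell\in\LLL}V_\ell\qquad\mbox{and}\qquad V_*=V_\ell\cup V_p\quad\mbox{for all distinct }\ell,p\in\LLL.
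\end{equation}
The complex $W(\GGG)$ is obtained from $V_\oo\times S$ by attaching each $V_\ell\times\{\ell\}$ along its subcomplex $V_\oo\times\{\ell\}$. The projection $V_\oo\times S\ra V_\oo$ is a homotopy equivalence, and composing the attaching map of a CW pair with a homotopy equivalence does not change the homotopy type of the result \cite[7.5.7]{Brown}. So $W(\GGG)\simeq Y$, where $Y$ is the disjoint union of the $V_\ell\times\{\ell\}$ with their $k$ copies of $V_\oo$ identified.

In the same way $W(\GGG')\simeq Y'$, where $Y'$ is the disjoint union of the $V_*\times\{\ell\}$, $\ell\neq a$, with their $k-1$ copies of $V_\oo$ identified. We show that $Y$ and $Y'$ are homeomorphic.

By \eqref{eq:V}, for every $v\in V_*\setminus V_\oo$ there is exactly one colour $b(v)$ with $v\notin V_{b(v)}$. Let $\varphi:Y\ra Y'$ be the identity on $V_\oo$, and for $v\in V_\ell\setminus V_\oo$ let
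$$\varphi(v,\ell):=\begin{cases}(v,\ell)&\mbox{if }\ell\neq a,\\(v,b(v))&\mbox{if }\ell=a.\end{cases}$$
The copies of such a point $v$ are indexed by $\LLL\setminus\{b(v)\}$ in $Y$ and by $\LLL\setminus\{a\}$ in $Y'$, so $\varphi$ is a bijection. It is clearly continuous on $V_\ell\times\{\ell\}$ for $\ell\neq a$. The set $V_a$ is covered by the closed sets
$$V_\oo\cup b^{-1}(p)=\bigcap_{\ell\neq p}V_\ell,\qquad p\neq a,$$
and on the set with index $p$ the map $\varphi(\cdot,a)$ is the inclusion into $V_*\times\{p\}$. Thus $\varphi$ is a continuous bijection between compact Hausdorff spaces, hence a homeomorphism.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:convex}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\GGG$ be the family of good patterns and $\Delta:=\Delta(h,D)$. By Lemma~\ref{lem:balanced} we may apply Lemma~\ref{lem:shift} for $i=1,\dots,n$ in turn. The final family consists of the patterns $A$ for which $(\pi(A_i))_{i=1}^n$ is good, that is, for which $\{i\mid A_i\in\{\oo,a\}\}\in\Delta$. With Lemma~\ref{lem:nerve} we get
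$$U(h,D)\simeq\menge{z\in S^n}{\{i\mid z_i\notin\LLL\setminus\{a\}\}\in\Delta}.$$

Both $S$ and $[0,k-2]$ are trees with $k-1$ marked points, namely $\LLL\setminus\{a\}$ and the integers. Extend a bijection between the marked points, and its inverse, to continuous maps between the trees. Moving along geodesics deforms both compositions to the identity and keeps the marked points fixed. Applied in every coordinate, these maps and homotopies never enlarge the set of unmarked coordinates. They therefore give a homotopy equivalence between the space above and $Z_k(\Delta)$.

The last statement of the theorem follows since $Z_k(\Delta)$ is non-empty if and only if $\emptyset\in\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\mu:=-\min f\geq0$ and $r\geq\mu$. We take $h:=\hat f$ and $D_r:=\{w\geq0\mid\sum_iw_i\leq r\}$, so that $\sigma(u)=r\max_iu_i$ for $u\geq0$. Integrating over $\theta$ gives
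$$U(\hat f,D_r)=\menge{x\in U(f)}{\|x\|\leq r}\qquad\mbox{and}\qquad\Phi_A(z)=\int_0^\infty\Phi_A(z^\theta)\,d\theta .$$
So $A$ is good if and only if $\Phi_A\geq0$ on $\TTT^n$. For a labeling $T$ with $\delta_A(T)\neq0$ we have $\Phi_A(T)=f(T)+r\geq0$. Hence
\begin{equation}\label{eq:good}
A\mbox{ is good}\iff f(T)\geq0\mbox{ for all $T\in\TTT^n$ with }\delta_A(T)=0.
\end{equation}
In particular $\Delta(\hat f,D_r)=\Delta(f)$. For large $r$ we have $U(\hat f,D_r)=U(f)$, and Theorem~\ref{thm:convex} gives (a).

(b) Write $X:=U(f)$ and $X^*:=U^*(f)$. Every $x\in X$ satisfies $\|x\|\geq-\ip{x}{T}\geq-f(T)$ for all $T$, so $X^*=U(\hat f,D_\mu)$. Condition \eqref{eq:good} does not depend on $r$. By Lemma~\ref{lem:piece}, $X^*_T$ is therefore non-empty whenever $X_T$ is.

We construct a retraction $\rho:X\ra X^*$ with $\rho(X_T)\subseteq X^*_T$ by induction on $|\supp T|$. When a non-empty piece $X_T$ is reached, $\rho$ is already prescribed on its closed subset $X^*_T\cup\bigcup_{T'<T}X_{T'}$, with values in $X^*_T$. We extend it to $X_T$ by Tietze's theorem, followed by the nearest-point projection onto the compact convex set $X^*_T$. Since $X_T\cap X_{T'}=X_{T\sqcap T'}$, these extensions fit together. The points $x$ and $\rho(x)$ always lie in a common piece, so the straight-line homotopy stays in $X$.

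(c) For $\emptyset\neq J\subseteq[n]$ let $c(T)$ be the number of $i\in J$ with $T_i\in\LLL\setminus\{a\}$. Let $e(T):=1$ if $T_i=a$ for all $i\in J$, and $e(T):=0$ otherwise. We claim that
\begin{equation}\label{eq:fJ}
f_J:=c-e
\end{equation}
is $k$-submodular. If $T$ and $T'$ have no conflict in $J$, then
$$c(T\sqcap T')+c(T\sqcup T')=c(T)+c(T'),$$
while $e(T\sqcap T')=\min(e(T),e(T'))$ and $e(T\sqcup T')\geq\max(e(T),e(T'))$. If they have a conflict in $J$, then the left side of the display is smaller than the right side by at least $1$, and $e(T)+e(T')\leq1$. The claim follows in both cases.

Given a non-void $\Delta$, let $f$ be the sum of the $f_J$ over the minimal sets $J\notin\Delta$. If $f(T)<0$, then $\supp T$ contains one of these sets. Conversely, for each of them the labeling with $a$ on $J$ and $\oo$ elsewhere has a negative value. So $\Delta(f)=\Delta$.
\end{proof}

\subsection{Homology and a Min-Max-Theorem for Bounded Support}

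From now on $f$ is $k$-submodular with $f(\0)=0$. The homology of a polyhedral product is given by a Hochster-type formula \cite{BBCG,BP}. We include the short calculation for our case. Coefficients are integers, and $\tilde H_{-1}(\{\emptyset\})=\ZZ$.

\begin{cor}\label{cor:homology}
For $k\geq3$ and $j\geq0$,
$$H_j(U(f))\cong\bigoplus_{I\subseteq[n]}\tilde H_{j-1}\big(\Delta(f)|_I\big)^{\oplus(k-2)^{|I|}}.$$
\end{cor}
\begin{proof}
The cellular chains of the path $[0,k-2]$ have a basis consisting of the vertex $0$, the edges $e_1,\dots,e_{k-2}$ and their boundaries $\partial e_1,\dots,\partial e_{k-2}$. A basis for the chains of $Z_k(\Delta)$ is formed by those $n$-fold tensor products of these elements whose set of edge positions lies in $\Delta$.

Group the products by the set $I$ of positions not holding the vertex $0$, and by the index in $[k-2]$ used at each position of $I$. Each group spans a direct summand of the chain complex. This summand is the augmented chain complex of $\Delta|_I$ with degrees raised by one. Now apply Theorem~\ref{thm:main}(a).
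\end{proof}

Together with Theorem~\ref{thm:main}(c), this shows that for each $k\geq3$ every finite abelian group is a summand of the homology of some $U(f)$.

For an explicit example let $k=3$ and let $\Delta$ be the boundary of an $n$-gon, $n\geq4$. Then $Z_3(\Delta)$ is the closed orientable surface of genus $1+(n-4)2^{n-3}$, see \cite{BP}. The corresponding $f$ is a sum of terms \eqref{eq:fJ} in two variables each. So five variables and five such terms already give the homotopy type of a surface of genus five.

For $t\geq0$ we relax the constraints of $U(f)$ to
$$U^t(f):=\menge{x\in\CCC^n}{\ip{x}{T}\leq f(T)+t\mbox{ for all }T\in\TTT^n}.$$

\begin{cor}\label{cor:minmax}
Let $k\geq3$ and $s\in[n]$. Then
$$\min_{|\supp T|\leq s}f(T)=\max\menge{-t}{t\geq0\mbox{ and $U^t(f)$ is $(s-1)$-connected}}.$$
Moreover, $U(f)$ is contractible if and only if $\0$ minimizes $f$.
\end{cor}
\begin{proof}
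Let $f_t$ arise from $f$ by adding $t$ at every $T\neq\0$. The indicator function of $\TTT^n\setminus\{\0\}$ is $k$-submodular. So $f_t$ is $k$-submodular, and $U^t(f)=U(f_t)$. The complex $\Delta(f_t)$ contains all sets of size at most $s$ if and only if $-t\leq\min_{|\supp T|\leq s}f(T)$.

If it does, then $Z_k(\Delta(f_t))$ contains the $s$-skeleton of the contractible grid $[0,k-2]^n$ and is thus $(s-1)$-connected. If it does not, there is a minimal $I\notin\Delta(f_t)$ with $1\leq|I|\leq s$. Then $\Delta(f_t)|_I$ is the boundary of a simplex, and Corollary~\ref{cor:homology} gives $\tilde H_{|I|-1}(U^t(f))\neq0$. This proves the formula. It also shows that $U(f)$ is not contractible if $f$ takes a negative value. If $f\geq0$, then $Z_k(\Delta(f))$ is the whole grid.
\end{proof}

\section{Short Paths in $U(f)$}\label{sec:paths}

In this section we show that the components of $U(f)$ are metrically close to convex. Lengths of paths are measured with $d$.

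Call a coordinate $i$ \emph{blocked} if $f(T)<0$ for some $T$ with $\supp T=\{i\}$. Let $IU(f)$ be the set of points of $U(f)$ with integer magnitudes. A \emph{unit move} replaces one coordinate of an integer point by an integer point of $\CCC$ at distance $1$. A \emph{step} consists of one unit move, or of two simultaneous unit moves in different coordinates.

\begin{theorem}\label{thm:paths}
Two points $x,y\in U(f)$ lie in the same component if and only if they do not conflict at a blocked coordinate. In this case the following hold.
\begin{enumerate}
\item[(a)] They are joined in $U(f)$ by a path of length at most $2\,d(x,y)$.
\item[(b)] If $f$ is integer-valued and $x,y\in IU(f)$, then $y$ can be reached from $x$ within $IU(f)$ in at most $d(x,y)$ steps.
\end{enumerate}
For every $k\geq3$ both bounds are attained with $x\neq y$.
\end{theorem}

For $x\in\CCC^n$ let $g_x(T):=f(T)-\ip{x}{T}$ be the slack of $T$. Since $\ip{u}{\ell}+\ip{u}{p}\leq0$ for distinct colours $\ell$ and $p$, the function $g_x$ is $k$-submodular. We call $T$ \emph{$x$-tight} if $g_x(T)=0$. Our first lemma is a variant of \cite[Lemma~1]{HK}.

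\begin{lem}\label{lem:compatible}
Let $x\in\CCC^n$ and let $N$ be $x$-tight. If $g_x(T)\geq0$ for all $T$ compatible with $N$, then $x\in U(f)$.
\end{lem}
\begin{proof}
For every $T$, both $T\sqcap N$ and $T\sqcup N$ are compatible with $N$. Hence $g_x(T)=g_x(T)+g_x(N)\geq g_x(T\sqcap N)+g_x(T\sqcup N)\geq0$.
\end{proof}

In the next two lemmas $f$ is integer-valued. Note that for every colour $q$, a unit move in coordinate $i$ either raises or lowers $\ip{x_i}{q}$ by exactly $1$.

\begin{lem}\label{lem:exchange}
Let $x\in IU(f)$, $i\in[n]$ and $q\in\LLL$. Let $N$ be minimal among the $x$-tight labelings with $N_i=q$, and let $j\in\supp N\setminus\{i\}$. Suppose that $x'$ arises from $x$ by a unit move raising $\ip{x_i}{N_i}$ and a unit move lowering $\ip{x_j}{N_j}$. Then $x'\in IU(f)$, and $N$ is $x'$-tight.
\end{lem}
\begin{proof}
For $T$ compatible with $N$ we have
$$g_{x'}(T)=g_x(T)-[T_i=N_i]+[T_j=N_j],$$
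where a bracket is $1$ if its condition holds and $0$ otherwise. In particular $N$ is $x'$-tight.

Suppose that $g_{x'}(T)<0$ for such a $T$. By integrality $T$ is $x$-tight, $T_i=q$ and $T_j=\oo$. As $g_x$ is non-negative and $k$-submodular, $T\sqcap N$ is $x$-tight too. It has $q$ in coordinate $i$ and $\oo$ in coordinate $j$, which contradicts the minimality of $N$. So Lemma~\ref{lem:compatible} applies to $x'$.
\end{proof}

The next lemma has no counterpart for $k=2$. It says that a tight labeling which uses a third colour allows us to change the colour of a coordinate, and it bounds the cost of doing so.

\begin{lem}\label{lem:recolour}
Let $\ell,p,q$ be distinct colours and let $j$ be a coordinate that is not blocked. Let $x\in IU(f)$ with $x_j=t\ell$, $t\geq0$, and suppose that some $x$-tight $N$ has $N_j=q$. Let $\tilde x$ arise from $x$ by replacing $x_j$ with $tp$. Then $\tilde x\in IU(f)$, and it can be reached from $x$ within $IU(f)$ in $2t$ steps.
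\end{lem}
\begin{proof}
The slacks $g_x$ and $g_{\tilde x}$ agree on all $T$ with $T_j\in\{\oo,q\}$. So $\tilde x\in IU(f)$ by Lemma~\ref{lem:compatible}.

We count the steps by induction on $t$, the case $t=0$ being trivial. Let $t\geq1$ and choose $N$ minimal. If $\supp N=\{j\}$, then $f(N)=\ip{x}{N}=-t<0$, and $j$ would be blocked. So there is an $m\in\supp N\setminus\{j\}$.

Moving $x_j$ to $(t-1)\ell$ raises $\ip{x_j}{q}$. There is also a unit move lowering $\ip{x_m}{N_m}$: towards $0$ if $x_m$ is non-zero of colour $N_m$, and otherwise away from $0$ on a ray of colour other than $N_m$. By Lemma~\ref{lem:exchange} these two moves lead to a point $w\in IU(f)$ for which $N$ is tight. By induction, $2(t-1)$ steps lead from $w$ to the point $\tilde w$ in which $w_j$ is replaced by $(t-1)p$. One further step, moving coordinate $j$ to $tp$ and undoing the move in coordinate $m$, leads to $\tilde x$.
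\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
If $i$ is blocked, then the $i$-th coordinate vanishes nowhere on $U(f)$, so its colour is constant on each component. From now on assume that $x$ and $y$ do not conflict at a blocked coordinate. It remains to prove (a), (b) and their sharpness.

(b) Let $x\neq y$. We find a point $x'\neq x$ such that every $x'_i$ lies on the path from $x_i$ to $y_i$ in $\CCC$, and $x'$ can be reached from $x$ within $IU(f)$ in at most $d(x,x')$ steps. Then $d(x',y)=d(x,y)-d(x,x')$, and every conflict of $x'$ and $y$ is a conflict of $x$ and $y$. So (b) follows by induction on $d(x,y)$.

Choose $i$ with $x_i\neq y_i$ and make the unit move towards $y_i$. If the result lies in $U(f)$, we take it as $x'$. Otherwise, by integrality, the move raises $\ip{x_i}{T_i}$ for some $x$-tight $T$. Let $N$ be a minimal $x$-tight labeling with $N_i=T_i$, and let
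$$J:=\menge{j\in\supp N}{x_j\neq y_j}.$$
Note that $i\in J$. If for some $j\in J$ the unit move towards $y_j$ lowers $\ip{x_j}{N_j}$, then $j\neq i$, and Lemma~\ref{lem:exchange} provides $x'$ in one step.

In the remaining case, for every $j\in J$ the unit move towards $y_j$ raises $\ip{x_j}{N_j}$. On the other hand
$$\sum_{j\in J}\big(\ip{y_j}{N_j}-\ip{x_j}{N_j}\big)=\ip{y}{N}-f(N)\leq0,$$
so some $j\in J$ has $\ip{y_j}{N_j}\leq\ip{x_j}{N_j}$. The function $\ip{\cdot}{N_j}$ is thus not affine on the path from $x_j$ to $y_j$. This is possible only if $x_j=t\ell$ and $y_j=t'p$, where $t,t'\geq1$ and $\ell,p,N_j$ are distinct colours. The last inequality then reads $t'\geq t$. Since $x$ and $y$ conflict at $j$, this coordinate is not blocked. We take $x':=\tilde x$ from Lemma~\ref{lem:recolour}, which is reached in $2t=d(x,x')$ steps.

(a) The two ends of a step lie in a common piece, so they are joined in $U(f)$ by a segment of length at most $2$. Thus (b) implies (a) for integer data, and by scaling for rational data.

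In general, let $O$ and $O'$ be the smallest orthants containing $x$ and $y$ respectively. Consider all triples $(f',x',y')$ such that $f'$ is $k$-submodular, $f'(\0)=0$, $x'\in U(f')\cap O$, $y'\in U(f')\cap O'$, and no coordinate at which $x$ and $y$ conflict is blocked for $f'$. In terms of function values and magnitudes, these triples form a rational polyhedral cone. So $(f,x,y)$ is a limit of rational triples $(f^\nu,x^\nu,y^\nu)$ in this cone.

The points $x^\nu$ and $y^\nu$ conflict only where $x$ and $y$ do. By the rational case they are joined by a path $[0,1]\ra U(f^\nu)$ with Lipschitz constant $2\,d(x^\nu,y^\nu)$. By the Arzel\`a--Ascoli theorem a subsequence of these paths converges uniformly. The limit joins $x$ and $y$ in $U(f)$ and has length at most $2\,d(x,y)$.

For sharpness let $n=2$, let $a,b,c$ be distinct colours, and take $f:=f_{\{1,2\}}$ from \eqref{eq:fJ}. No coordinate is blocked. The points $x:=(b,\oo)$ and $y:=(c,\oo)$ lie in $IU(f)$ and have distance $2$. Every path between them in $U(f)$ contains a point $u$ with $u_1=0$, and $f(a,a)=-1$ forces $|u_2|\geq1$. So the path has length at least $4$, and at least two steps are needed.
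\end{proof}

\begin{rem}
No such bound holds in the setting of Theorem~\ref{thm:convex}. With $f$ as in the last paragraph and $M>0$, the function $h(z_1,z_2):=\hat f(z_1,Mz_2)$ is convex. For large $D$, the set $U(h,D)$ is $U(f)$ stretched by the factor $M$ in the second coordinate. The points $x$ and $y$ still lie in one component and have distance $2$, but every path between them has length at least $2+2M$.
\end{rem}

\section{Application to Multimatroids}\label{sec:multi}

Let $r:\TTT^n\ra\ZZ$ be the rank function of a $k$-matroid \cite{Bouchet}. This means that $r(\0)=0$, that colouring one more coordinate increases $r$ by $0$ or $1$, and that
$$r(T)+r(T')-r(T\sqcap T')-r(T\sqcup T')$$
is at least $0$ if $T$ and $T'$ are compatible, and at least $1$ if they conflict at one coordinate and agree elsewhere. By \cite[Section~5]{HK}, a function is $k$-submodular as soon as it satisfies the defining inequality on these two kinds of pairs. Hence
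$$f_r(T):=2r(T)-|\supp T|$$
is $k$-submodular.

The set $U(f_r)$ is a coloured analogue of the base polytope. Indeed, it lies in $S^n$, and its points of norm $n$ are exactly the \emph{bases}, that is, the $L\in\LLL^n$ with $r(L)=n$. Necessity follows from $n=\ip{L}{L}\leq f_r(L)$, and sufficiency from Lemma~\ref{lem:compatible} with $N=L$. For these sets no torsion occurs.

\begin{prop}
The complex $\Delta(f_r)$ is the family of independent sets of a matroid $M$ on $[n]$. For $k\geq3$ the homology of $U(f_r)$ is free, and its $j$-th Betti number is
$$\sum_{I\subseteq[n],\ \rk_M(I)=j}(k-2)^{|I|}\;\mathrm{T}_{M|I}(0,1),$$
where $\mathrm{T}$ denotes the Tutte polynomial.
\end{prop}
\begin{proof}
Let $N$ minimize $f_r$ and choose $K\in\LLL^n$ with $K\geq N$. For $J\subseteq[n]$ let $K^J$ agree with $K$ on $J$ and be $\oo$ elsewhere. For every $T$, the $k$-submodularity of $f_r$ and the choice of $N$ give $f_r(T\sqcap N)\leq f_r(T)$. Moreover $T\sqcap N=K^J$ for some $J\subseteq\supp T$. Therefore
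$$I\in\Delta(f_r)\iff|J|\leq2r(K^J)\mbox{ for all }J\subseteq I.$$
The function $J\mapsto r(K^J)$ is the rank function of a matroid. By the matroid union theorem, the condition on the right describes the independent sets of the union $M$ of this matroid with itself.

The reduced homology of the independence complex of a matroid of rank $j$ is free and concentrated in degree $j-1$, and its rank is the value of the Tutte polynomial at $(0,1)$ \cite{BjornerMat}. Corollary~\ref{cor:homology} now gives the claim.
\end{proof}

For example, let $k=n=3$, and let $r(T)$ count the coloured coordinates of $T$, with all those of colour $a$ counted together as one. Then $f_r$ is negative only at $(a,a,a)$, and $U(f_r)$ is homotopy equivalent to the $2$-sphere.

\section{Discussion}\label{sec:disc}

One might hope to restore the convexity of $U(f)$ by a suitable notion of coloured convex combination. Corollary~\ref{cor:minmax} rules this out. Let $k\geq3$ and $\min f<0$. Then there is no continuous map $m:U(f)\times U(f)\times[0,1]\ra U(f)$ with $m(x,y,0)=x$ and $m(x,y,1)=y$, since it would make $U(f)$ contractible. For the same reason, the vectors of $P(f)$ cannot be rounded continuously to vectors of $U(f)$ in a way that fixes $U(f)$.

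Two features of the convex case do survive. Every feasible vector is joined to an optimal one by a feasible segment, as the proof of Theorem~\ref{thm:main}(b) shows, and within a component shortest paths are longer by a factor of at most two. These statements are structural. Our steps are guided by tight labelings, and we make no claim about the cost of finding them with a value oracle.

We close with two questions. Does Theorem~\ref{thm:paths} extend to higher dimensions, so that a null-homotopic Lipschitz sphere in $U(f)$ has a filling whose size is controlled independently of $f$? And is there an analogue of Theorem~\ref{thm:convex} for the cones over other spherical buildings that appear in \cite{Hirai}? Our shifting argument depends on the product structure of $\CCC^n$.

\end{document}
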